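\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Lip}{\mathcal{F}_{\mathrm{Lip}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\Jtop}{\overline{J}}
\newcommand{\Jbot}{\underline{J}}

\begin{document}
\title{The Time and Memory Needed to Bid Optimally\\ in Adversarial First-price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bidder in $T$ first-price auctions can guarantee $\widetilde O(\sqrt T)$ regret against all Lipschitz bidding policies, even when her values and the competing bids are arbitrary. The known policy spends $\Theta(\sqrt T)$ time on each auction and stores $\Theta(T)$ numbers. We determine how much of this cost is necessary. The same regret can be achieved in $O(\log T)$ time per auction. The memory requirement depends on whether the competitors react to the bidder. If they do, the minimax regret with $S$ bits of memory is $\widetilde\Theta(\sqrt T+T/\sqrt S)$, so optimal bidding needs nearly linear memory. If they do not, it is $T^{o(1)}(\sqrt T+T/S)$, so learning to bid takes hardly more memory than storing one bidding policy. The latter bound comes from a recursive boosting scheme in which neighboring values share the search for a good bid. We also determine both trade-offs when the bids may depend on a $d$-dimensional context.
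\end{abstract}

\tableofcontents

\section{Introduction}

Display advertisements are now sold mostly by first-price auction. A bidder must decide how far to shade her bid below her value, and she has no reliable model of her competitors. She must also decide within milliseconds, on a server that keeps a separate model for each of many sites. A bidding algorithm is therefore judged by its regret, its time per auction and its memory.

Han, Zhou, Flores, Ordentlich and Weissman \cite{HZF20} found the optimal regret up to a logarithmic factor. For arbitrary values and competing bids, their Successive Exponential Weighting (SEW) policy has regret $O(\sqrt T\log T)$ against all Lipschitz maps from values to bids. It maintains a table with about $\sqrt T$ values and $\sqrt T$ bids, and updates a whole column after each auction. They argued informally that this running time is unavoidable, since each of the $\sqrt T$ candidate bids has to be evaluated. The cost of the table then motivated a lighter variant for use in production \cite{ZKH21}.

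A single Lipschitz policy is a much smaller object than this table. It can be stored to accuracy $1/\sqrt T$ in $\widetilde O(\sqrt T)$ bits and evaluated with one look-up. This gap raises two questions. Can one learn to bid almost as cheaply as one can execute a known policy? Where one cannot, what is the best regret for a given amount of memory? We answer both.

\subsection{Our Contributions}

We describe the results for the model of \cite{HZF20}; see Table~\ref{tab}. Section~\ref{sec:formulation} states them for contexts of any dimension.

First, regret $O(\sqrt T\log T)$ is attainable in $O(\log T)$ time per auction. The reward of a first-price auction, as a function of the bid, is the expected indicator of one random interval. A tree of experts that is trained on this interval changes only near its two endpoints. With $S$ bits of memory the resulting policy, Fast Exponential Weighting (FEW), has regret $\widetilde O(\sqrt T+T/\sqrt S)$.

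Second, this trade-off is optimal when the competitors can react to past bids. Every randomized policy with $S$ bits then has regret $\Omega(\sqrt T+T/\sqrt S)$. Thus optimal bidding needs about as much memory as recording the entire history.

Third, and this is our main result, the memory can be reduced quadratically when the sequence of auctions is arbitrary but does not react to the bidder. We give a policy, Cooperative Restarted Exponential Weighting (CREW), with regret $T^{o(1)}(\sqrt T+T/S)$ and time $T^{o(1)}$ per auction. A lower bound of $\Omega(\sqrt T+T/S)$ holds even for \emph{iid} auctions. At $S=T^{1/2+o(1)}$, CREW is simultaneously optimal in regret, time and memory, up to factors $T^{o(1)}$.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
 & Adversary & Regret & Time per auction & Memory (bits)\\
\midrule
SEW \cite{HZF20} & adaptive & $O(\sqrt T\log T)$ & $O(\sqrt T)$ & $\widetilde O(T)$\\
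FEW & adaptive & $O(\sqrt T\log T)$ & $O(\log T)$ & $\widetilde O(T)$\\
Any policy & adaptive & $R$ & & $\Omega(T^2/R^2)$\\
\midrule
CREW & oblivious & $T^{1/2+o(1)}$ & $T^{o(1)}$ & $T^{1/2+o(1)}$\\
Any policy & oblivious & $R$ & & $\Omega(T/R)$\\
\bottomrule
\end{tabular}
\caption{Resources needed to compete with Lipschitz maps from values to bids.}\label{tab}
\end{table}

\subsection{Related Prior Work}

The closest work is \cite{HZF20}. From it we take the tree of overlapping bid intervals and the observation that the highest bid in an interval is a \emph{good expert}. Algorithmic chaining goes back to \cite{GG15,CGGG17}. It was recently applied to bilateral trade \cite{DDFS26}, where an efficient implementation is left open. Other work on learning to bid concerns restricted feedback \cite{BGM19,HWZ25,CCC24}, hints \cite{ZHZ22}, and strategic robustness under stochastic values \cite{KSS24,CLWZ26}. We know of no earlier policy that matches the guarantee of SEW with polynomially less time or memory, and of no memory lower bound for this problem.

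Memory bounds for prediction with $n$ unstructured experts were initiated by Srinivas, Woodruff, Xu and Zhou \cite{SWXZ22}. Following Peng and Zhang \cite{PZ23}, Peng and Rubinstein \cite{PR23} matched the lower bound $\Omega(\sqrt{nT/S})$ against an oblivious adversary, up to logarithms. They also showed that about $\sqrt n$ bits are necessary and sufficient for sublinear regret against an adaptive one, and asked what happens for structured classes of experts. Deterministic algorithms are treated in \cite{WZZ23}. These results do not give our bounds. A net of the Lipschitz policies has $n=\exp(\Theta(\sqrt T))$ elements, and running a separate experts algorithm in each bin of values yields only $\widetilde O(T^{2/3})$ regret, even with unlimited memory.

Several ingredients have precedents. Speeding up exponential weights by sampled updates appears in \cite{GK95}. Our duel (Lemma~\ref{lem:duel}) is a form of the Prod algorithm \cite{CMS07} with a prior concentrated on one expert \cite{EKMW08}, and such combiners were stacked across time scales in \cite{KP11}. The papers \cite{PZ23,PR23} also bootstrap a weak low-memory learner, and analyze it by asking what would have happened had the best expert been sampled. Our urn is a variant of the play-the-winner rule \cite{WD78}. The lower bounds perturb an equal-revenue distribution, as in \cite{KL03}, and penalize recently played actions, as in \cite{PR23}. What we add is the sparse update of the chaining tree, the sharing of restarts among contexts, and a lower bound that matches at every memory size.

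\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The symbol $\lfloor y\rfloor_T$ denotes $y$ rounded down to a multiple of $1/T$. Logarithms are natural unless a base is shown, and $\MI(\cdot\,;\cdot)$ is mutual information. For a function $r$ and a distribution $P$, we write $r(P)=\bE_{b\sim P}[r(b)]$. Constants $c,C$ and those in $O(\cdot)$ depend only on the dimension $d$. A tilde hides powers of $\log T$. Throughout, $T\ge16$.

\subsection{Organization}

Section~\ref{sec:formulation} gives the model and the main theorems. Sections~\ref{sec:few} and~\ref{sec:crew} develop the two policies, and Section~\ref{sec:lower} describes the hard instances. Section~\ref{sec:discussion} discusses consequences and open points. The longer proofs are in the appendix.

\section{Problem Formulation}\label{sec:formulation}

Fix $d\ge1$. At time $t\in[T]$ the bidder sees a context $x_t\in[0,1]^d$, whose first coordinate is her private value $v_t$. She bids $b_t\in[0,1]$ and then observes the highest other bid (HOB) $m_t\in[0,1]$. Her reward is $r(b_t;v_t,m_t)=(v_t-b_t)\ind(b_t\ge m_t)$, and the regret of her policy $\pi$ is
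\[
R_T(\pi)=\sup_{f\in\Lip}\sum_{t=1}^T\big(r(f(x_t);v_t,m_t)-r(b_t;v_t,m_t)\big).
\]
Here $\Lip$ consists of all $f:[0,1]^d\to[0,1]$ with $|f(x)-f(x')|\le\|x-x'\|_\infty$. The case $d=1$ is the model of \cite{HZF20}.

An \emph{oblivious} adversary fixes the sequence $(x_t,m_t)_{t\in[T]}$ in advance. An \emph{adaptive} adversary chooses $(x_t,m_t)$ after seeing $b_1,\dots,b_{t-1}$. Both may randomize, and neither sees the bidder's memory or coins.

\begin{definition}[$S$-bit policy]
An $S$-bit policy has states $\sigma_t\in\{0,1\}^S$, with $\sigma_0=0$. At time $t$ it computes $b_t$ from $(t,\sigma_{t-1},x_t)$ and fresh coins. It then computes $\sigma_t$ from the same data and $m_t$. Nothing else is carried to the next auction.
\end{definition}

Our lower bounds allow unlimited computation within an auction. For running times we count arithmetic operations, exponentials, uniform random draws and memory accesses at unit cost, as in \cite{HZF20}. Let $R^{\rm ada}(T,S)$ and $R^{\rm obl}(T,S)$ be the smallest worst-case values of $\bE[R_T(\pi)]$ over $S$-bit policies, against the two types of adversary.

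\subsection{Main Results}

\begin{theorem}[Adaptive adversary]\label{thm:ada}
For all $S\ge1$,
\[
c\Big(T^{\frac d{d+1}}+T S^{-\frac1{d+1}}\Big)\le R^{\rm ada}(T,S)\le C\Big(T^{\frac d{d+1}}(\log T)^{\ind(d=1)}+T\,(S/\log T)^{-\frac1{d+1}}\Big).
\]
The upper bound is attained by a policy that takes $O(\log T)$ time in every auction.
\end{theorem}

\begin{theorem}[Oblivious adversary]\label{thm:obl}
Let $\kappa_T=\exp(C\sqrt{\log T\log\log T})=T^{o(1)}$. For all $S\ge1$,
\[
c\Big(T^{\frac d{d+1}}+TS^{-\frac1d}\Big)\le R^{\rm obl}(T,S)\le \kappa_T\Big(T^{\frac d{d+1}}+TS^{-\frac1d}\Big).
\]
The upper bound is attained by a policy that takes at most $\kappa_T$ time in every auction.
\end{theorem}

To read these bounds, fix a statistically feasible regret $\varepsilon$ per auction. Against an adaptive adversary the bidder needs about $\varepsilon^{-(d+1)}$ bits, one for each pair of a context and a bid at resolution $\varepsilon$. Against an oblivious adversary she needs about $\varepsilon^{-d}$ bits, which is the metric entropy of $\Lip$.

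\section{A Logarithmic-time Policy}\label{sec:few}

Our policies produce a nominal bid $b\in[0,2]$ and submit $\min\{b,v_t\}$. The reward of a nominal bid is
\[
r_t(b)=(v_t-b)_+\ind(b\ge m_t)\in[0,1].
\]
Since $r(f(x_t);v_t,m_t)\le r_t(f(x_t))$, it suffices to bound the regret for the rewards $r_t$. They are one-sided Lipschitz:
\begin{equation}\label{eq:onesided}
r_t(b')\ge r_t(b)-(b'-b)\qquad\text{for }b\le b'.
\end{equation}

\subsection{Bins and Windows}

Both policies use the tree of \cite{HZF20}, with a general branching factor $K\ge2$ and depth $D\ge1$. For $0\le\ell\le D$, partition $[0,1]^d$ into $M_\ell=K^{(\ell+1)d}$ cubes of side $K^{-\ell-1}$, called the \emph{bins} of level $\ell$. The \emph{windows} of level $\ell$ are the intervals
\[
J=[\Jbot,\Jtop]=[uK^{-\ell},(u+2)K^{-\ell}]\subseteq[0,2],\qquad u\in\mathbb Z,
\]
of length $h_\ell=2K^{-\ell}$. A bin contains $K^d$ \emph{sub-bins} of the next level, and a window contains $2K-1$ \emph{sub-windows}. A \emph{node} is a pair $(I,J)$ of a bin and a window of the same level. The only window of level $0$ is $[0,2]$.

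By \eqref{eq:onesided}, the top bid $\Jtop$ is never more than $h_\ell$ worse than any other bid in $J$. It is the good expert of the window.

\begin{lemma}\label{lem:tree}
Let $f\in\Lip$, and let $(I,J)$ be a node of level $\ell<D$ with $f(I)\subseteq J$. Then $f(I)\subseteq J^\star$ for some sub-window $J^\star$ of $J$.
\end{lemma}
\begin{proof}
The set $f(I)$ has diameter at most $w=K^{-\ell-1}$. It therefore lies in $[kw,(k+2)w]$, where $k=\lfloor \inf f(I)/w\rfloor$ and $kw\ge\Jbot$. If this interval is not contained in $J$, then $kw\ge\Jtop-w$, and the highest sub-window works.
\end{proof}

\subsection{The Reward as a Random Interval}

An auction changes the relative rewards of all bids between $m_t$ and $v_t$, because they pay different prices. This is why SEW updates order $\sqrt T$ nodes. We replace these many small changes by a single large one. Draw $U_t$ uniformly from $[0,1]$ and put
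\[
\hr_t(b)=\ind(m_t\le b<U_t\le v_t).
\]
The mean of $\hr_t(b)$ over $U_t$ is $r_t(b)$. Call a window \emph{cut} at time $t$ if $m_t$ or $U_t$ lies in $(\Jbot,\Jtop]$. Each level has at most four cut windows, and $\hr_t$ is constant on every other window.

The top bid remains good, now with a random gap. With $\Delta_t(J)=\ind(\Jbot<U_t\le\Jtop)$,
\begin{equation}\label{eq:loss}
0\le\hr_t(\Jtop)+\Delta_t(J)-\hr_t(b)\le1\qquad\text{for all }b\in J.
\end{equation}
Indeed, $\hr_t(b)=1$ forces $\hr_t(\Jtop)=1$ or $\Delta_t(J)=1$, and these two events are disjoint. The gap has mean at most $h_\ell$, and the analysis uses only its sum over time.

\subsection{The FEW Policy}

Take $K=2$. A node $(I,J)$ of level $\ell<D$ has four experts: its three sub-windows and the top bid. It stores a score $Z(I,J,J')$ for each sub-window $J'$, while the score of the top bid is always $0$. At time $t$ only the nodes with $x_t\in I$ are used, and we write $P_t(J)$ for the mixed bid of the one with window $J$. At level $D$, $P_t(J)$ is the point mass at $\Jtop$. At level $\ell<D$,
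\begin{equation}\label{eq:mix}
P_t(J)\ \propto\ \delta_{\Jtop}+\sum_{J'}e^{\eta_\ell Z(I,J,J')}P_t(J'),\qquad \eta_\ell=\sqrt{\frac{M_\ell}{h_\ell T}}.
\end{equation}

\begin{algorithm}[ht]
\caption{Fast Exponential Weighting (FEW)}
\textbf{Input:} horizon $T$ and depth $D$. All scores start at $0$.\\
\For{$t=1,\dots,T$}{
Receive $x_t$, and sample a bid from $P_t([0,2])$ by descending the tree along \eqref{eq:mix}\;
Receive $m_t$ and draw $U_t$\;
\For{$\ell=D-1,\dots,0$ and each cut window $J$ of level $\ell$}{
Let $I$ be the level-$\ell$ bin containing $x_t$\;
Compute $\hr_t(P_t(J))$ from \eqref{eq:mix}, using $\hr_t(P_t(J'))=\hr_t(\overline{J'})$ if $J'$ is uncut or of level $D$\;
For each sub-window $J'$, add $\lfloor\hr_t(P_t(J'))-\hr_t(\Jtop)\rfloor_T$ to $Z(I,J,J')$\;
}
}
\end{algorithm}

For an uncut window the same update would add zero. Skipping it introduces no error.

\begin{theorem}\label{thm:few}
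Let $2^{D(d+1)}\le T$. FEW takes $O(D)$ time in every auction and uses $O(2^{D(d+1)}\log T)$ bits. Against every adaptive adversary,
\[
\bE[R_T(\pi^{\rm FEW})]\le 2^{1-D}T+52\sum_{\ell=0}^{D-1}\sqrt{M_\ell h_\ell T}.
\]
\end{theorem}

For $d=1$ we have $M_\ell h_\ell=4$, so $D=\lfloor\log_2\sqrt T\rfloor$ gives regret $O(\sqrt T\log T)$.

\section{A Memory-optimal Policy}\label{sec:crew}

In this section the adversary is oblivious, and $K$ is large but equal to $T^{o(1)}$.

\subsection{Importance of a Shared Search}

Suppose that we have a learner for the nodes of level $\ell+1$. It matches any Lipschitz policy inside its window, up to a small loss per auction and a start-up cost $\Gamma_{\ell+1}$. We want such a learner for a node $(I,J)$ of level $\ell$. Each of the $K^d$ sub-bins needs its own sub-learner, so we expect both the memory and the start-up cost to grow by a factor $K^d$ per level. Theorem~\ref{thm:obl} allows little more than that.

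The difficulty is that the correct sub-window is unknown. If each sub-bin tries all sub-windows in parallel, as in SEW and FEW, the memory grows by $K^{d+1}$. If it tries them one after another, the start-up cost grows by $K^{d+1}$. However, Lemma~\ref{lem:tree} says that \emph{one} sub-window $J^\star$ is correct for \emph{all} sub-bins. They can therefore divide the search among themselves and share what they find. About $K+K^d$ trials should be enough, which is the order we were going to pay anyway.

On an arbitrary sequence, $J^\star$ may be good only in some sub-bins and at some times, so there is no moment at which the search can be declared over. We therefore aim lower. Given any incumbent policy, we build a \emph{stage} that loses almost nothing to the incumbent and recovers a $1/\mathrm{polylog}(T)$ fraction of its excess regret. Stacking $\mathrm{polylog}(T)$ stages then removes the excess. A stage is made of duels and an urn.

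\subsection{A Duel in the Presence of a Good Expert}

A \emph{duel} takes place in a window $J$ of length $h$, with a rate $\eta\in[1/(4T),1/4]$. In each round it is given two mixed bids supported on $J$: an \emph{incumbent} $Q_{t,0}$ and a \emph{challenger} $Q_{t,1}$. Let $Q_{t,2}=\delta_{\Jtop}$. The duel keeps scores $Z_1,Z_2$, initially $0$, and plays
\[
P_t\ \propto\ Q_{t,0}+T^{-3}e^{\eta Z_1}Q_{t,1}+T^{-3}e^{\eta Z_2}Q_{t,2}.
\]
It then adds $\lfloor a_{t,i}-\eta|a_{t,i}|\rfloor_T$ to $Z_i$, where $a_{t,i}=r_t(Q_{t,i})-r_t(Q_{t,0})$.

\begin{lemma}\label{lem:duel}
After any $N\le T$ rounds, the score $Z=\max\{Z_1,Z_2\}$ satisfies
\begin{align}
\sum_t\big(r_t(P_t)-r_t(Q_{t,0})\big)&\ge\big(Z-3\eta^{-1}\log T\big)_+-1/T,\label{eq:duel1}\\
Z&\ge(1-\eta)\sum_ta_{t,1}-2\eta hN-1.\label{eq:duel2}
\end{align}
\end{lemma}

By \eqref{eq:duel1}, a poor challenger costs at most $1/T$. The top bid is responsible for the factor $h$ in \eqref{eq:duel2}. Without it the error would be of order $\eta N$, since two nearby bids can have very different rewards.

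\subsection{An Urn with Delayed Outcomes}

The sub-bins communicate through an urn. Consider a fixed schedule of \emph{trials}, each occupying an interval of time. When a trial starts, it draws a ball from the urn with replacement. Whether it \emph{succeeds} is determined by the color drawn and by its own independent coins. A successful trial adds one ball of its color when it ends.

\begin{lemma}\label{lem:urn}
Let $Q\ge1$ be an integer. Suppose that the urn starts with one ball of each of at most $Q$ colors, and that at most $Q$ trials are in progress at any time. Suppose that for some color $\star$, at least $65Q(\lfloor\log_2Q\rfloor+1)$ trials would succeed with probability at least $1/2$ if they drew $\star$. Then, with probability at least $1/2$, at least $Q$ trials succeed.
\end{lemma}

The lemma does not claim that the urn identifies $\star$. Either other colors succeed often, or the share of $\star$ keeps doubling. Both outcomes are profitable for the bidder.

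\subsection{The CREW Policy}

Assume $K^D\le T$, and set
\[
\lambda=\lfloor\log_2T\rfloor+1,\qquad\gamma=\frac1{12480\lambda^4},\qquad p=\frac\lambda\gamma,\qquad\varepsilon=h_D .
\]
Starting from $\Gamma_D=0$, define for $\ell=D-1,\dots,0$
\begin{equation}\label{eq:params}
\eta_\ell=\frac{\varepsilon}{4h_\ell}=\frac{K^{\ell-D}}4,\qquad\theta_\ell=4\Gamma_{\ell+1}+\frac{24\log T}{\eta_\ell},\qquad\Gamma_\ell=\frac{2K^d\theta_\ell}\gamma .
\end{equation}
These rates replace the ones in \eqref{eq:mix}.

The learner $\calA_\ell(I,J)$ is fed auctions with contexts in $I$ and returns mixed bids supported on $J$. The learner $\calA_D(I,J)$ always returns $\delta_{\Jtop}$. For $\ell<D$ it is given by Algorithm~\ref{alg:crew}. CREW runs $\calA_0(I,[0,2])$ for each level-$0$ bin $I$, and samples its bid from the output of the learner whose bin contains $x_t$. No update depends on the sampled bid.

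\begin{algorithm}[ht]
\caption{The learner $\calA_\ell(I,J)$ of the CREW policy}\label{alg:crew}
\textbf{Initialization:} each stage $k\in[p]$ draws a length $L_k$ uniformly from $\{1,2,4,\dots,2^{\lambda-1}\}$, and fills its own urn with one ball for each sub-window of $J$. It will divide the auctions of each sub-bin of $I$ into consecutive \emph{blocks} of $L_k$ auctions.\\
\For{each auction $t$ fed to the learner}{
Let $I'$ be the sub-bin containing $x_t$, and set $P_t^{(0)}=\delta_{\Jtop}$\;
\For{$k=1,\dots,p$}{
\If{$t$ starts a block of $(k,I')$}{
Draw a sub-window $J'$ from urn $k$\;
Give $(k,I')$ a fresh copy of $\calA_{\ell+1}(I',J')$ and a fresh duel in $J$ with rate $\eta_\ell$, overwriting the previous ones\;
}
Let $P_t^{(k)}$ be the output of the duel of $(k,I')$, with incumbent $P_t^{(k-1)}$ and with the output of the sub-learner of $(k,I')$ as challenger\;
}
Output $P_t^{(p)}$ and receive $m_t$\;
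\For{$k=1,\dots,p$}{
Update the sub-learner and the duel of $(k,I')$\;
If $t$ ends its block and the duel has $Z\ge\theta_\ell/4$, declare the block \emph{successful} and add a ball for its sub-window to urn $k$\;
}
}
\end{algorithm}

\begin{theorem}\label{thm:crew}
Let $n=K^D\le T$. CREW takes $O(K^dp^D)$ time in every auction and uses $O(K^dp^Dn^d\log T)$ bits. Against every oblivious adversary,
\[
\bE[R_T(\pi^{\rm CREW})]\le\frac{2(D+1)T}n+K^{d+1}(200p)^Dn^d.
\]
\end{theorem}

Since $p=O(\log^5T)$, the choice $\log K\approx\sqrt{\log T\log\log T}$ makes both $K$ and $(200p)^D$ subpolynomial in $T$.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\pi$ be any $S$-bit policy, with $S\ge1$.
\begin{enumerate}
\item[(a)] For some \emph{iid} sequence of auctions, $\bE[R_T(\pi)]\ge c\,(T^{d/(d+1)}+TS^{-1/d})$.
\item[(b)] For some adaptive adversary, $\bE[R_T(\pi)]\ge c\,TS^{-1/(d+1)}$.
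\end{enumerate}
\end{theorem}

Both parts use a table with $n^d$ columns, one per context, and $n$ rows, each holding two adjacent bids. We start from an HOB distribution under which all these bids have the same expected reward. A hidden sign in each cell then favors one of its two bids by order $1/n$. Following the signs along any one row is a Lipschitz policy.

In part (a) only one row is perturbed, and the bidder must learn and remember its $n^d$ signs. In part (b) all rows are perturbed, but the adversary removes the perturbation from a cell as soon as the bidder uses it, and restores the table periodically. A typical row stays mostly intact, so the oracle keeps most of its advantage. The bidder, in contrast, has to keep moving to new cells, and to profit from them she must remember order $n^{d+1}$ signs.

\section{Further Discussions}\label{sec:discussion}

\subsection{Deterministic Memory}

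SEW randomizes its bids, but its table is a deterministic function of the observed auctions. The same is true of most full-information algorithms. No policy of this kind can benefit from an oblivious adversary.

\begin{corollary}
If $\sigma_t$ is a function of $(t,\sigma_{t-1},x_t,m_t)$ alone, then the lower bound of Theorem~\ref{thm:ada} holds on some fixed sequence of auctions.
\end{corollary}
\begin{proof}
Given the past and $(x_t,m_t)$, the expected reward of such a policy is a function of $(x_s,m_s)_{s\le t}$. Its expected regret against an adaptive adversary is therefore an average of its expected regrets on fixed sequences.
\end{proof}

For $d=1$, such a policy needs $\widetilde\Omega(T)$ bits to reach regret $\widetilde O(\sqrt T)$. The memory of SEW is thus nearly optimal in its class, and the saving of CREW requires a randomized memory.

\subsection{Other Rewards}

The analysis of CREW uses only \eqref{eq:onesided} and $r_t\in[0,1]$. It applies to any fully observed one-sided Lipschitz reward. Theorems~\ref{thm:ada} and~\ref{thm:obl} also hold in full for contextual posted pricing with observed valuations. A price $1-b$ offered to a buyer of valuation $1-m$ earns $r(b;1,m)$, and all our proofs remain valid with $v_t\equiv1$.

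\subsection{Remaining Gaps}

FEW is simple and has moderate constants. CREW is an asymptotic construction, and its overhead $\kappa_T$ is far too large for practical horizons. We do not know whether $\kappa_T$ can be replaced by a power of $\log T$. Both policies use the HOB of every auction, and we have not studied memory under censored feedback.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Exponential weights \cite{FS97}]\label{lem:hedge}
Run exponential weights with rate $\eta>0$ and a uniform prior on $k$ experts with losses in $[0,1]$. If some expert has total loss $\Lambda$, then the mixture has total loss at most
\[
\frac{\eta\Lambda+\log k}{1-e^{-\eta}}\le(1+\eta)\Lambda+(1+\eta^{-1})\log k.
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Consider $k$ adapted processes of length $T$ with values in $[0,1]$. Let $\widehat\Lambda_j$ be the sum of the $j$-th process and $\Lambda_j$ the sum of its conditional means. For $\eta\in(0,1]$, the variable
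\[
\Xi=\max_{j\in[k]}\max\big\{0,\ \Lambda_j-(1+\eta)\widehat\Lambda_j,\ \widehat\Lambda_j-(1+\eta)\Lambda_j\big\}
\]
satisfies $\bE[\Xi]\le2\eta^{-1}\log(2k+1)$.
\end{lemma}
\begin{proof}
For real $s$ and $y\in[0,1]$ we have $e^{sy}\le1+(e^s-1)y$. Hence $\bE\exp(s\widehat\Lambda_j-(e^s-1)\Lambda_j)\le1$. Take $s=\pm\eta$, and use $e^\eta-1\le\eta(1+\eta)$ and $1-e^{-\eta}\ge\eta/(1+\eta)$. This shows that each of the $2k$ differences $X$ in the definition of $\Xi$ has $\bE e^{s'X}\le1$ for some $s'\ge\eta/2$. By Jensen's inequality $\bE e^{\eta X/2}\le1$. So $\bE e^{\eta\Xi/2}\le2k+1$, and Jensen's inequality gives the claim.
\end{proof}

\begin{lemma}[cf.\ \cite{RZ16,XR17}]\label{lem:info}
Let $\xi$ be a vector of independent uniform signs. Let $g$ be a random vector with entries in $\{-1,0,1\}$, at most $k$ of them nonzero. Then $\bE\langle\xi,g\rangle\le\sqrt{2k\,\MI(\xi;g)}$.
\end{lemma}
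\begin{proof}
Let $\xi'$ be a copy of $\xi$ independent of $g$. The Donsker--Varadhan inequality gives $s\,\bE\langle\xi,g\rangle\le\MI(\xi;g)+\log\bE e^{s\langle\xi',g\rangle}\le\MI(\xi;g)+ks^2/2$. Optimize over $s>0$.
\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Theorem \ref{thm:few}}

Sampling visits one node per level, and updating visits at most four. There are $O(2^{D(d+1)})$ scores, each a multiple of $1/T$ in $[-T,T]$. This proves the bounds on time and memory.

For $f\in\Lip$ define windows $J_0(x),\dots,J_D(x)$, all containing $f(x)$, as follows. Let $J_0\equiv[0,2]$. On each level-$\ell$ bin, $J_\ell$ is constant, and we let $J_{\ell+1}$ be the sub-window given by Lemma~\ref{lem:tree}. By \eqref{eq:onesided},
\begin{equation}\label{eq:telescope}
\sum_t\big(r_t(f(x_t))-r_t(P_t([0,2]))\big)\le h_DT+\sum_{\ell=0}^{D-1}\rho_\ell(f),
\end{equation}
where $\rho_\ell(f)=\sum_t\big(r_t(P_t(J_{\ell+1}(x_t)))-r_t(P_t(J_\ell(x_t)))\big)$.

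Fix $\ell$ and abbreviate $M=M_\ell$, $h=h_\ell$, $\eta=\eta_\ell$. Since $M/h\le2^{D(d+1)}\le T$, we have $\eta\le1$. As $f$ varies, the pair of maps $(J_\ell,J_{\ell+1})$ takes at most $3^{M_0+\dots+M_\ell}\le9^M$ values. For each such pair, write $J=J_\ell(x_t)$ and define three processes
\[
\widehat c_{t,i}=\hr_t(\Jtop)+\Delta_t(J)-\hr_t(Q_{t,i}),\qquad Q_{t,0}=P_t(J),\quad Q_{t,1}=P_t(J_{\ell+1}(x_t)),\quad Q_{t,2}=\delta_{\Jtop}.
\]
They lie in $[0,1]$ by \eqref{eq:loss}. Let $\widehat\Lambda_i$ be their sums. Let $\Lambda_i$ be the sums of their conditional means, given everything that happens before $U_t$ is drawn. The quantities $x_t,m_t,Q_{t,i}$ are determined by then, so
\[
\Lambda_0-\Lambda_1=\rho_\ell(f),\qquad\Lambda_2\le hT.
\]
Let $\Xi$ be the variable of Lemma~\ref{lem:conc} for all these processes together. There are at most $3\cdot9^M$ of them and $M\ge2$, so $\bE[\Xi]\le7M/\eta$.

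Adding the same number to the losses of all experts does not change exponential weights. Hence each node $(I,J)$ runs exponential weights, on the auctions with $x_t\in I$, with the losses in \eqref{eq:loss} averaged over each expert's mixed bid and rounded up to multiples of $1/T$. Apply Lemma~\ref{lem:hedge} in each of the $M$ bins and sum. For $i\in\{1,2\}$,
\[
\widehat\Lambda_0\le(1+\eta)(\widehat\Lambda_i+1)+\frac{2M\log4}\eta\le(1+\eta)\widehat\Lambda_i+\frac{5M}\eta .
\]
By the definition of $\Xi$, this implies $\Lambda_0\le(1+\eta)^3\Lambda_i+10M/\eta+5\Xi$. Choose the $i$ with the smaller $\Lambda_i$, and use $(1+\eta)^3\le1+7\eta$. We obtain, for all $f$ at once,
\[
\rho_\ell(f)\le7\eta hT+10M/\eta+5\Xi .
\]
Therefore $\bE[\sup_f\rho_\ell(f)]\le7\eta hT+45M/\eta=52\sqrt{MhT}$. The bid is sampled with fresh coins, so its expected reward is $\bE[r_t(P_t([0,2]))]$. Now \eqref{eq:telescope} gives the theorem. \qed

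\subsection{Proof of Lemma \ref{lem:duel}}

Let $W_t=1+T^{-3}(e^{\eta Z_1}+e^{\eta Z_2})$ after round $t$. For $|a|\le1$ we have $e^{\eta a-\eta^2|a|}\le e^{\eta a-\eta^2a^2}\le1+\eta a$. Hence
\[
W_t/W_{t-1}\le1+\eta\big(r_t(P_t)-r_t(Q_{t,0})\big),
\]
and the left side of \eqref{eq:duel1} is at least $\eta^{-1}\log(W_N/W_0)$. Now $\log W_N\ge(\eta Z-3\log T)_+$, and $\eta^{-1}\log W_0\le4T\cdot2T^{-3}\le1/T$. This proves \eqref{eq:duel1}.

By \eqref{eq:onesided}, both $a_{t,2}+h$ and $a_{t,2}-a_{t,1}+h$ are nonnegative. Their difference is $a_{t,1}$. Consequently
\[
|a_{t,1}|\le2a_{t,2}-a_{t,1}+2h,\qquad|a_{t,2}|\le a_{t,2}+2h.
\]
Put $A_i=\sum_ta_{t,i}$. Rounding costs at most $N/T\le1$, so
\[
Z_1\ge(1+\eta)A_1-2\eta A_2-2\eta hN-1,\qquad Z_2\ge(1-\eta)A_2-2\eta hN-1.
\]
Averaging these with weights $\frac{1-\eta}{1+\eta}$ and $\frac{2\eta}{1+\eta}$ eliminates $A_2$ and gives \eqref{eq:duel2}. \qed

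\subsection{Proof of Lemma \ref{lem:urn}}

Call the trials in the hypothesis \emph{promising}, and let $q=\lfloor\log_2Q\rfloor+1$. Let $\mathcal G_1$ consist of the $64Q$ promising trials that end first, and let $s$ be the last of their end times. Discard the other promising trials that start at or before $s$. They are all in progress at time $s$, so there are at most $Q$ of them. Repeating this gives groups $\mathcal G_1,\dots,\mathcal G_q$ of size $64Q$, each of which starts after the previous one has ended. The groups are not random.

Give each trial $B$ an independent uniform variable $V_B\in[0,1]$. Realize its draw so that it receives $\star$ exactly when $V_B$ is at most the current share of $\star$ in the urn. Let $\chi_B$ indicate that the coins of $B$ would make it succeed with color $\star$. All the variables $V_B,\chi_B$ are independent. Define
\[
N_j=\#\{B\in\mathcal G_j:\ V_B\le2^{j-1}/(2Q),\ \chi_B=1\}.
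\]
Since $2^{j-1}\le Q$, this is a sum of independent indicators with mean $\mu_j\ge16\cdot2^{j-1}$. Chebyshev's inequality gives $\bP(N_j<2^{j-1})\le4/\mu_j\le2^{-j-1}$. So with probability at least $1/2$ we have $N_j\ge2^{j-1}$ for all $j\in[q]$.

On this event, suppose that fewer than $Q$ trials succeed. Then the urn never holds more than $2Q$ balls. We claim that it holds at least $2^j$ balls of color $\star$ once $\mathcal G_j$ has ended. For $j=0$ this is the initial ball. If the claim holds for $j-1$, then $\star$ has share at least $2^{j-1}/(2Q)$ throughout $\mathcal G_j$. Every trial counted by $N_j$ then draws $\star$ and succeeds, which proves the claim for $j$. Taking $j=q$ shows that at least $2^q-1\ge Q$ trials succeed, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:crew}}

\subsubsection{Time and Memory}

For each stage, a learner stores a block length and $2K-1$ urn counts. For each stage and sub-bin, it stores a position in the current block, a sub-window, two scores and one sub-learner. The scores are multiples of $1/T$ in $[-2T,2T]$. Apart from the sub-learners, this takes $O(pK^d\log T)$ bits. At most $K^d(pK^d)^\ell$ learners of level $\ell$ exist at once, and those of level $D$ store nothing. The total is $O(K^d(pK^d)^D\log T)$ bits.

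An auction involves $p^\ell$ learners of level $\ell$. The bid is sampled from the top down, and the rewards of their mixed bids are computed from the bottom up. To restart a learner it suffices to reset its own variables, because each of its sub-learners is then restarted when it is first used. Thus each learner involved at a level below $D$ spends $O(pK^d)$ time, and the total is $O(K^dp^D)$.

\subsubsection{Regret}

Let $\varepsilon_\ell=(D-\ell+1)\varepsilon$. We prove the following by downward induction on $\ell$.

\medskip\noindent\textbf{Claim.} \emph{Let $(I,J)$ be a node of level $\ell$, and let $f\in\Lip$ satisfy $f(I)\subseteq J$. On every fixed sequence of at most $T$ auctions with contexts in $I$, the outputs $P_t$ of $\calA_\ell(I,J)$ satisfy}
\begin{equation}\label{eq:claim}
\bE\Big[\Big(\sum_t\big(r_t(f(x_t))-r_t(P_t)-\varepsilon_\ell\big)\Big)_+\Big]\le\Gamma_\ell .
\end{equation}

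For $\ell=D$ every summand is nonpositive by \eqref{eq:onesided}. Let $\ell<D$, write $\theta=\theta_\ell$ and $\eta=\eta_\ell$, and take $J^\star$ from Lemma~\ref{lem:tree}. Note that $\eta\in[1/(4T),1/4]$ and that all mixed bids in the learner are supported on $J$. So Lemma~\ref{lem:duel} applies to its duels. Define the deficit after $k$ stages by
\[
Y_k=\sum_t\big(r_t(f(x_t))-r_t(P_t^{(k)})-\varepsilon_\ell\big).
\]
Fix $k\in[p]$, and condition on all the coins of stages $1,\dots,k-1$, including those of their sub-learners. These stages receive no input from stage $k$, and the auctions are fixed. Hence the numbers
\[
y_t=r_t(f(x_t))-r_t(P_t^{(k-1)})-\varepsilon_\ell\le1
\]
and their sum $Y=Y_{k-1}$ are now deterministic, while the coins of stage $k$ keep their distribution. This is where we use that the adversary is oblivious.

\paragraph{Step 1: successful blocks reduce the deficit.}
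By \eqref{eq:params}, $3\eta^{-1}\log T\le\theta/8$. By \eqref{eq:duel1}, a successful block therefore gains at least $\theta/8-1/T$ over the incumbent. Any other block, finished or not, loses at most $1/T$. There are at most $T$ blocks, so
\begin{equation}\label{eq:gain}
Y_k\le Y+1-\frac\theta8\cdot\#\{\text{successful blocks of stage }k\}.
\end{equation}

\paragraph{Step 2: promising blocks succeed with $J^\star$.}
Call a complete block $B$, of any of the $\lambda$ possible lengths, \emph{promising} if $\sum_{t\in B}y_t\ge\theta$. Suppose that it is run with the sub-window $J^\star$. Its challenger $Q_{t,1}$ is then a fresh copy of $\calA_{\ell+1}(I',J^\star)$ on a fixed sequence, and $f(I')\subseteq J^\star$. By the induction hypothesis and Markov's inequality, with probability at least $1/2$,
\[
\sum_{t\in B}\big(r_t(f(x_t))-r_t(Q_{t,1})-\varepsilon_{\ell+1}\big)\le2\Gamma_{\ell+1}.
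\]
Since $\varepsilon_\ell-\varepsilon_{\ell+1}=\varepsilon$, we then have $\sum_{t\in B}a_{t,1}\ge\theta-2\Gamma_{\ell+1}+\varepsilon|B|>0$. Now \eqref{eq:duel2} and $2\eta h_\ell=\varepsilon/2$ give
\[
Z\ge\tfrac12\big(\theta-2\Gamma_{\ell+1}+\varepsilon|B|\big)-\tfrac12\varepsilon|B|-1\ge\theta/4,
\]
where we used $\theta\ge4\Gamma_{\ell+1}+4$. So the block is successful.

\paragraph{Step 3: a large deficit gives many promising blocks.}
Suppose that $Y\ge Y^\star:=1560\lambda^3K^d\theta$. Go through the auctions of each sub-bin in order, and close a \emph{piece} as soon as its sum of $y_t$ reaches $2\lambda\theta$. Every piece has sum at most $3\lambda\theta$, and so does each of the at most $K^d$ leftovers. The number of pieces is therefore at least $Y/(3\lambda\theta)-K^d\ge Y/(6\lambda\theta)$.

By the usual dyadic decomposition of an interval, a piece is a disjoint union of complete blocks, at most two of each length. One of these at most $2\lambda$ blocks is promising. Different pieces give different blocks. Hence some length $L^\star$ has at least $Y/(6\lambda^2\theta)$ promising blocks.

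\paragraph{Step 4: one stage contracts the deficit.}
Still assuming $Y\ge Y^\star$, set $Q=\lceil Y/(780\lambda^3\theta)\rceil$. Then
\[
Q\ge2K^d,\qquad 65\lambda Q\le Y/(6\lambda^2\theta),\qquad \lfloor\log_2Q\rfloor+1\le\lambda,
\]
the last because $Q\le Y\le T$. With probability $1/\lambda$ the stage draws $L_k=L^\star$. Given this, its blocks form a fixed schedule of trials, with $2K-1\le Q$ colors and at most $K^d\le Q$ trials in progress. By Steps 2 and 3 and Lemma~\ref{lem:urn}, at least $Q$ blocks are successful with probability at least $1/2$. In that case \eqref{eq:gain} gives
\[
Y_k\le\Big(1-\frac1{6240\lambda^3}\Big)Y+1.
\]
This happens with probability at least $1/(2\lambda)$, and $Y_k\le Y+1$ holds always. So the conditional mean of $(Y_k)_+$ is at most $(1-\gamma)Y+1$.

If instead $Y<Y^\star$, then $(Y_k)_+\le Y_++1\le(1-\gamma)Y_++\gamma Y^\star+1$. Removing the conditioning, the two cases together give
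\[
\bE[(Y_k)_+]\le(1-\gamma)\,\bE[(Y_{k-1})_+]+\gamma Y^\star+1.
\]
Since $Y_0\le T$ and $(1-\gamma)^p\le e^{-\lambda}\le1/T$,
\[
\bE[(Y_p)_+]\le1+Y^\star+\frac1\gamma\le\frac{2K^d\theta}\gamma=\Gamma_\ell .
\]
This proves the claim.

\paragraph{Step 5: solving the recursion.}
We show that $\Gamma_\ell\le K(200pK^d)^{D-\ell}$, which is clear for $\ell=D$. If it holds for $\ell+1$, then
\[
\theta_\ell=4\Gamma_{\ell+1}+96K^{D-\ell}\log T\le100\lambda K(200pK^d)^{D-\ell-1}.
\]
Multiplying by $2K^d/\gamma$ gives the bound for $\ell$. Finally, apply \eqref{eq:claim} in each of the $K^d$ bins of level $0$. For every $f\in\Lip$, the expected regret to $f$ is at most $\varepsilon_0T+K^d\Gamma_0$, which is at most the stated bound. The sequence of auctions is fixed, so the supremum over $f$ commutes with the expectation. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{The Construction}

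Let $n$ be a positive multiple of $4$, and put $N=n^d$, $\delta=1/(8n)$ and $\alpha=2^{-10}$. Let $z_1,\dots,z_N$ be the points of $\{\frac12+\frac k{2n}:k\in[n]\}^d$. Each \emph{cell} $(i,j)\in[n]\times[N]$ has an independent uniform sign $\xi_{ij}$. At any time, a cell is either \emph{live} or \emph{dead}.

Consider the context $z_j$, whose value is some $v\in(1/2,1]$. Put $s_0=0$. For $k\in[2n]$, put $s_k=(-1)^k\xi_{\lceil k/2\rceil,j}$ if the cell $(\lceil k/2\rceil,j)$ is live, and $s_k=0$ otherwise. The HOB is drawn from $\{0,\delta,\dots,2n\delta\}\cup\{1\}$ with
\begin{equation}\label{eq:hob}
\bP(m\le k\delta)=\frac{1/8+\alpha\delta s_k}{v-k\delta},\qquad k=0,\dots,2n.
\end{equation}
The denominators lie in $(1/4,1]$. Call the law with $s\equiv0$ the \emph{null law}. Each of its atoms has mass at least $\delta/8$, and the signs change each mass by at most $8\alpha\delta$. So \eqref{eq:hob} defines a distribution, and its likelihood ratio to the null law lies within $1\pm64\alpha=1\pm1/16$. Bounding KL divergence by $\chi^2$ divergence, we get
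\begin{equation}\label{eq:kl}
D_{\rm KL}(\text{law of }m\,\|\,\text{null law})\le
\begin{cases}
1/256&\text{always},\\
3(8\alpha\delta)^2/(\delta/8)\le\delta&\text{if only row $1$ is live}.
\end{cases}
\end{equation}
The second line holds because only three atoms change.

For a bid $b$ let $k(b)=\min\{\lfloor b/\delta\rfloor,2n\}$. If $k(b)\ge1$, we say that $b$ lies in row $\lceil k(b)/2\rceil$ and has sign $(-1)^{k(b)}$. By \eqref{eq:hob},
\begin{equation}\label{eq:mean}
\bE_m[r(b;v,m)]\le1/8+\alpha\delta s_{k(b)},
\end{equation}
with equality if $b=k(b)\delta$. This includes $b=1$, whose reward is nonpositive.

For $i\in[n]$, let $f_i(z_j)=2i\delta$ if $\xi_{ij}=1$, and $f_i(z_j)=(2i-1)\delta$ otherwise. These two bids differ by $\delta$, while the contexts are at least $1/(2n)$ apart. So $f_i$ extends to a member of $\Lip$. Its expected reward at $z_j$ is $1/8+\alpha\delta$ if $(i,j)$ is live, and $1/8$ otherwise.

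\subsubsection{Proof of Part (a)}

Let $n$ be the smallest multiple of $4$ that is at least $\min\{(8S)^{1/d},T^{1/(d+1)}\}$. Only row $1$ is live, and the contexts are drawn uniformly from $z_1,\dots,z_N$. Given $\xi$, the auctions are \emph{iid}.

Fix $t$. Let $g_{1j}$ be the sign of the bid that the policy would make at time $t$ if $x_t=z_j$, or $0$ if that bid is not in row $1$. Let all other entries of $g$ be zero. Then $g$ is a function of $\sigma_{t-1}$ and fresh coins. The state has $S$ bits. By \eqref{eq:kl} and the chain rule, the past auctions carry information at most $\delta T$ about $\xi$. Hence
\[
\MI(\xi;g)\le\min\{S,\delta T\}\le N/8,
\]
by the choice of $n$. Lemma~\ref{lem:info} gives $\bE\langle\xi,g\rangle\le N/2$. Since $x_t$ is independent of $(\xi,g)$, \eqref{eq:mean} bounds the bidder's expected reward by $1/8+\alpha\delta/2$. The policy $f_1$ earns $1/8+\alpha\delta$. The regret averaged over $\xi$ is thus at least $\alpha\delta T/2=\Omega(T/n)$. Some fixed $\xi$ attains this bound, which proves (a).

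\subsubsection{Proof of Part (b)}

Let $n$ be the smallest multiple of $4$ with $n^{d+1}\ge32S$, and let $\tau=n^{d+1}/4\ge8S$. Then $n=\Theta(S^{1/(d+1)})$. If $\tau>T$, then $T/n\le T^{d/(d+1)}$ and the claim follows from (a). So assume $\tau\le T$.

The adversary runs $\lfloor T/\tau\rfloor$ epochs of $\tau$ auctions, all with the same $\xi$. In an epoch it cycles $n/4$ times through $z_1,\dots,z_N$. All cells are live when an epoch begins. After the bidder bids in row $i$ at context $z_j$, the cell $(i,j)$ is dead for the rest of the epoch. In the auctions left over at the end, the context is $z_1$ and $m_t=1$. There each $f_i$ earns $0$ and the bidder earns at most $0$.

At any time, at most $n/4$ cells of a column are dead. Averaged over $i\in[n]$, the expected reward of $f_i$ in an epoch is therefore at least $\tau(1/8+3\alpha\delta/4)$.

Now fix an epoch. Let $g_{ij}$ be the sign of the first bid made in cell $(i,j)$ during the epoch, or $0$ if there is none. At most $\tau$ entries of $g$ are nonzero. Only the first bid in a cell finds it live. So by \eqref{eq:mean}, the bidder's expected reward in the epoch is at most $\tau/8+\alpha\delta\,\bE\langle\xi,g\rangle$.

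Let $\sigma$ be her state when the epoch begins, $\omega$ her coins during the epoch, and $m_1,\dots,m_\tau$ its HOBs. These determine $g$, and $\omega$ is independent of $(\xi,\sigma)$. Moreover, $(\sigma,\omega,m_1,\dots,m_{s-1})$ determines which cells are live in the $s$-th auction. Given these variables and $\xi$, the law of $m_s$ is \eqref{eq:hob}. The null law does not depend on $\xi$, so \eqref{eq:kl} yields
\[
\MI(\xi;g)\le\MI(\xi;\sigma)+\sum_{s=1}^\tau\MI(\xi;m_s\mid\sigma,\omega,m_1,\dots,m_{s-1})\le S\log2+\frac\tau{256}\le\frac\tau8 .
\]
By Lemma~\ref{lem:info}, $\bE\langle\xi,g\rangle\le\tau/2$. The regret is at least the average of the regrets to $f_1,\dots,f_n$. Hence
\[
\bE[R_T(\pi)]\ge\Big\lfloor\frac T\tau\Big\rfloor\frac{\alpha\delta\tau}4\ge\frac{\alpha T}{64n}=\Omega\big(TS^{-1/(d+1)}\big).
\]
This proves (b). \qed

\subsection{Proof of Theorems \ref{thm:ada} and \ref{thm:obl}}

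Both lower bounds follow from Theorem~\ref{thm:lower}, since an oblivious adversary is a special case of an adaptive one. For the upper bounds, note first that always bidding $0$ needs no memory and has regret at most $T$.

For Theorem~\ref{thm:ada}, let $C_1$ be the constant in the memory bound of Theorem~\ref{thm:few}. Take the largest $D\ge1$ with $2^{D(d+1)}\le\min\{T,S/(C_1\log T)\}$. If there is none, the trivial bound $T$ suffices. Otherwise
\[
2^{1-D}T=O\big(T^{d/(d+1)}+T(S/\log T)^{-1/(d+1)}\big).
\]
Since $M_\ell h_\ell=2^{d+1}2^{\ell(d-1)}$, the sum in Theorem~\ref{thm:few} is $O(\sqrt T\log T)$ for $d=1$. For $d\ge2$ it is $O(\sqrt T\,2^{D(d-1)/2})=O(T^{d/(d+1)})$.

For Theorem~\ref{thm:obl}, let $\beta=\sqrt{\log T\log\log T}$ and $K=\lceil e^\beta\rceil$. If $n=K^D\le T$, then $D\le\sqrt{\log T/\log\log T}$, and so $(200p)^D=e^{O(\beta)}$. By Theorem~\ref{thm:crew} there is a number $\kappa=e^{O(\beta)}$, not depending on $D$, such that CREW has time at most $\kappa$, memory at most $\kappa n^d$ and regret at most $\kappa(T/n+n^d)$. Put
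\[
n_0=\min\{T^{1/(d+1)},(S/\kappa)^{1/d}\}.
\]
If $n_0<K$, bid $0$; the regret is at most $T\le KT/n_0$. Otherwise run CREW with $D=\lfloor\log_Kn_0\rfloor$. It uses at most $S$ bits. Since $n\ge n_0/K$ and $n^d\le T/n_0$, its regret is at most $2\kappa KT/n_0$. In both cases the regret is at most $e^{O(\beta)}(T^{d/(d+1)}+TS^{-1/d})$. \qed

\end{document}
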